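# Capacity for bidirectional heteroassociation between sparse examples and dense concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Toyoizumi proposed a Hopfield-like network in which a uniform threshold converts sparse examples into dense concepts and back. We ask how many memories can take part in this conversion at zero temperature. Consider $N$ neurons and order $N$ concepts stored with margin $\kappa$, each having at most $1/a$ examples of small density $a$. For arbitrary symmetric couplings, an exact return from concepts to examples by raising a nonnegative threshold permits at most $25N/\kappa^2$ examples, so the benefit of sparse coding is lost. Approximate return obeys a bound of the same order unless the couplings have a very large eigenvalue. We then construct a network that recovers the benefit, using uniform inhibition, a slowly varied negative threshold, and encodings of intermediate density. It stores order $N$ concepts and order $N/(a|\ln a|)$ examples, the same orders as networks devoted to one pattern type. Up to a small error, and for every update order, each example leads to its concept and each concept leads to one designated example. The construction uses the grouping of examples into concepts.

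## I. Introduction

The number of patterns that an attractor network can hold depends on their density. A Hopfield network of $N$ neurons stores order $N$ dense patterns [1–3], but order $N/(a|\ln a|)$ patterns of small density $a$ [4]. Replica calculations indicate that optimizing the couplings does not improve these orders [5]. Dense correlated patterns have a different use, since their shared features can form attractors that represent concepts [6].

Kang and Toyoizumi [7] combine the two regimes. Their network retrieves sparse examples at a positive threshold and dense concepts at threshold zero. They calculate mean-field capacities for each pattern type separately. They also observe heteroassociation between the types in simulations with at most 30 concepts among $10^4$ neurons, and they relate its success to the energies of cue and target. This leaves a central question about the architecture open. Can a network move between examples and concepts while holding as many examples as sparse coding allows?

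Section II defines the model. In Section III we prove that the answer is negative for the thresholds of Ref. [7]. If concepts have a fixed margin and the return to examples is exact, no choice of symmetric couplings accommodates more than order $N$ examples. A spectral condition extends this bound to approximate return.

In Section IV we prove that the answer becomes positive with uniform inhibition, slow threshold changes, and a storage rule that knows which examples belong together. The gain over the bound of Section III is of order $1/(a|\ln a|)$. Section V compares these results with earlier work. Appendix A proves the bound, and Appendices B–D analyze the construction.

## II. The model

### A. Patterns and architecture

A network state is a vector $x\in\{0,1\}^N$, which we identify with its set of active neurons. We write
$$\langle x,y\rangle=\frac1N\sum_i x_iy_i,\qquad |x|=\frac1N\sum_i|x_i|.$$
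Thus sizes of sets and distances between states are fractions of $N$.

The patterns are those of Ref. [7]. There are $p=\lfloor\alpha N\rfloor$ concepts $\psi_\mu$, whose entries equal 1 with probability $1/2$. Each concept has $s$ sparse examples $\xi_{\mu\nu}$, whose entries equal 1 with probability $a$. All these entries are independent. The total number of examples is $M=ps$. We take $N\to\infty$ with the other parameters fixed.

The couplings form a symmetric matrix $J$ with zero diagonal. At threshold $\theta$, the energy per neuron is
$$H_\theta(x)=-\tfrac12\langle x,Jx\rangle+\theta|x|.\tag{1}$$
At temperature $T=0$, neurons flip one at a time, and each flip lowers $H_\theta$. A *relaxation* is any sequence of such flips continued until a fixed point is reached.

### B. Threshold protocols

Examples are retrieved at a threshold $\theta_+$ and concepts at $\theta_-\le\theta_+$. A *rising protocol* increases the threshold from $\theta_-$ to $\theta_+$, with any permitted flips along the way. A single jump, as used in Ref. [7], is a special case.

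A *slow ramp* moves the threshold monotonically from one of these values to the other in steps of size at most 1. The network relaxes at the start and after every step.

## III. $T=0$ capacity at nonnegative thresholds

### A. Retrieval conditions

Let $\sigma_i=(\sum_jJ_{ij}^2)^{1/2}$, and let $\bar\sigma$ be its mean over neurons. We impose three averaged stability conditions.

* **(E)** Every example satisfies $\langle\xi_{\mu\nu},J\xi_{\mu\nu}\rangle\ge\theta_+|\xi_{\mu\nu}|$.
* **(C1)** The mean over concepts of $\langle\psi_\mu,J\psi_\mu\rangle-\theta_-|\psi_\mu|$ is at least $\kappa\bar\sigma/2$.
* **(C2)** For each neuron $i$, the mean of $(J\psi_\mu)_i$ over the concepts in which $i$ is silent is at most $\theta_-$.

Condition (E) holds if the examples are fixed points at $\theta_+$. Conditions (C1) and (C2) hold, up to an $o(1)$ change in $\kappa$, if the concepts are fixed points at $\theta_-$ with Gardner margin $\kappa\sigma_i$ at each neuron [5]. The averaged conditions also allow retrieval errors.

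### B. Capacity bound

**Theorem 1.** *Fix $0<a\le1/400$, $1\le s\le1/a$, $\alpha>0$, $\kappa>0$, and $R\ge0$. With probability tending to 1, the following holds for all nonzero $J$ and all thresholds that satisfy (E), (C1), (C2), and*
$$\theta_+\ge0,\qquad -R\theta_+\le\theta_-\le\theta_+ .$$

1. *If a rising protocol can take each concept to one of its examples, then*
$$M\le 25(1+R)^2N/\kappa^2.\tag{2}$$
2. *If a rising protocol can take each concept to some state of activity at most $2a$, then*
$$\kappa\le5(1+R)\sqrt{N/M}+4a\,\lambda_{\max}(J)/\bar\sigma.\tag{3}$$

The thresholds of Ref. [7] correspond to $R=0$. The couplings may depend on the patterns in any way. At fixed $\alpha$ and small $a$, the range $s\le1/a$ contains every load up to the sparse capacity. Equation (3) gives $M\le100(1+R)^2N/\kappa^2$ unless the largest eigenvalue exceeds $\kappa\bar\sigma/(10a)$.

The mechanism is a mismatch of scales. Storing $M$ examples limits $\theta_+$ to about $\bar\sigma\sqrt{N/M}$, while a concept lies at an energy of order $-\kappa\bar\sigma$. For $M\gg N$, the threshold cannot do enough work to lift the network out of the concept.

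## IV. Heteroassociation at the sparse capacity

### A. Intermediate encodings

The construction uses small constants $\omega$ and $\epsilon$, with $\epsilon$ a power of two, and a large constant $G$. We designate $\xi_{\mu1}$ as the example to be recalled from $\psi_\mu$. The index $\mu$ is omitted when we discuss a single concept.

For each concept, give every neuron an independent random *rank*, uniform on

* $(0,a]$ if the neuron belongs to $\xi_1$,
* $(a,(1+a)/2]$ if it belongs to $\psi\setminus\xi_1$,
* $((1+a)/2,1]$ otherwise.

The ranks are then uniform on $(0,1]$ and independent of the examples with $\nu\ge2$.

Let $r_1=a$, let $r_3$ be the power of two in $[8a,16a)$, and let $r_2=3r_3/4$. For $j\ge3$, continue with $r_{j+1}=r_j+\min(r_j,\epsilon)$ until $1+\epsilon$ is reached. Define $j_*$ by $r_{j_*}=\epsilon$, and set
$$X_j=\{\text{rank}\le r_j\},\quad B_j=X_j\setminus X_{j-1},\quad I_j=\{r_j-2\epsilon<\text{rank}\le r_j\},\quad U=\bigcup_{\nu\ge2}\xi_\nu .$$
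The sets $X_j$ form a ladder. Its first member is $\xi_1$, and its member of density $1/2$ lies within $a+o(1)$ of $\psi$. We call the $I_j$ *windows* and denote their densities, meaning expected sizes, by $\rho_j$.

To set the storage strengths, define
$$\mathcal E(t)=t\ln\frac et,\qquad \phi(t)=\sqrt{\frac{\mathcal E(t)}{\mathcal E(a)}},\qquad u(t)=\Lambda\min\Bigl\{(t/a)^{3/4},\ (t/\epsilon)^{1/4}\phi(\epsilon)\Bigr\},\tag{4}$$
where $\Lambda=(1-\omega)(r_3/a)^{1/4}\in[1,2]$. Let $k_1=(1+\omega)/a$, $k_2=1/a$, and $k_j=u(r_j)/r_j$ for $3\le j\le j_*$. For small $a$ this gives $k_3=(1-\omega)/a$. The window weights are
$$w_j=k_j-k_{j+1}\quad(j<j_*),\qquad w_j=\frac{2u(\epsilon)}{3\rho_j}\quad(j\ge j_*).\tag{5}$$

A tilde denotes a pattern minus its density. Each concept contributes
$$K_\mu=\frac1N\Bigl[\frac1a\sum_{\nu\ge2}\tilde\xi_\nu\tilde\xi_\nu^{\mathsf T}+\frac{1-2\omega}{a}\bigl(\tilde U\tilde X_2^{\mathsf T}+\tilde X_2\tilde U^{\mathsf T}\bigr)+\sum_jw_j\tilde I_j\tilde I_j^{\mathsf T}\Bigr].\tag{6}$$
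We call the middle term the *link*. Let $J^0$ be $\sum_\mu K_\mu$ with its diagonal removed. The network is
$$J_{ij}=J^0_{ij}-G/N\quad(i\ne j),\qquad \theta_+=-Ga,\qquad\theta_-=-G/2.\tag{7}$$

### B. Bidirectional heteroassociation

An *example cue* is a state within distance $\Delta_{\rm s}a$ of an example, with activity within $1/G$ of $a$. A *concept cue* is a state within distance $\Delta_{\rm d}$ of a concept, with activity within $1/G$ of $1/2$. A pattern is *retrieved* if the final state lies within half of the corresponding distance.

**Theorem 2.** *For every $\Delta>0$ there are $\omega,\epsilon,\alpha,a_0>0$ and $\Delta_{\rm s},\Delta_{\rm d}\in(0,\Delta)$ with the following property. Fix $0<a\le a_0$, take $G$ sufficiently large depending on $a$, and let*
$$p=\lfloor\alpha N\rfloor,\qquad s=\Bigl\lfloor\frac{\alpha}{a\ln(e/a)}\Bigr\rfloor .$$
*With probability tending to 1, the network (7) has the following properties for all $\mu$ and $\nu$, all cues, and all update orders.*

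1. *Relaxation at $\theta_+$ retrieves $\xi_{\mu\nu}$ from its cue. Relaxation at $\theta_-$ retrieves $\psi_\mu$ from its cue.*
2. *A slow falling ramp retrieves $\psi_\mu$ from a cue for $\xi_{\mu\nu}$.*
3. *A slow rising ramp retrieves $\xi_{\mu1}$ from a cue for $\psi_\mu$.*
4. *Condition (C1) holds with an absolute constant $\kappa>0$.*

As in Ref. [7], success in the rising direction means reaching one example of the cued concept. Part 4 shows that the construction does not escape Theorem 1 by giving up the concept margin.

### C. Overview of the proof

Strong inhibition makes the threshold prescribe the activity, $|x|\approx-\theta/G$. At activity $t$, crosstalk from the examples grows in proportion to $\phi(t)$. The ladder supplies a signal $u(t)$ that stays above this crosstalk. Because $u$ grows geometrically along the ladder, the crosstalk of the ladder itself is dominated by its densest windows. The roughly $|\ln a|$ intermediate levels therefore cost only a constant factor in capacity.

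On the ladder, only one block $B_j$ is partly active at a time, and an energy barrier confines all other neurons. An example with $\nu\ge2$ must first join the ladder. The link is tuned so that exchanging its neurons for those of $X_2$ releases too little energy to cross the surrounding barrier.

## V. Discussion

Under the hypotheses of Theorem 1, two attractive features of Ref. [7], high sparse capacity and bidirectional heteroassociation, cannot be combined. Theorem 2 combines them in a symmetric pairwise network with no hidden neurons and a single scalar control. Both pattern counts have the orders given by replica theory for optimal networks storing just one type [5]. Theorem 1 builds on the energy comparison proposed in Ref. [7] and turns it into a bound for all couplings.

Thresholds and fields have long been used to select levels in hierarchical memories [8,9]. Kimoto and Okada [10] study unions of a fixed number of sparse patterns as concepts and find that their capacity diverges in the sparse limit. Our set $U$ is also such a union, but the concept it leads to is an independent pattern of density $1/2$. Recent analyses treat correlated examples in the Hebbian network [11] and concepts assembled in a separate layer [12]. These works do not give a capacity for threshold-driven conversion between sparse and dense codes.

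Several ingredients are borrowed. Global activity control appears in Refs. [13,14]. Overlapping windows on random orderings resemble networks that store many spatial maps [15]. Rigorous energy barriers at extensive load go back to Newman [3] and to Komlós and Paturi [16]. The separation of small and large overlaps follows Kahn and Szemerédi [17], and the nearly flat exchange is modeled on the weight-shifting argument of Motzkin and Straus [18].

The construction has limitations. Its constants are small, the temperature is zero, and we do not bound the relaxation time. It also uses the grouping of examples, whereas the rule of Ref. [7] is unsupervised. The true concepts need not be supplied, however. Given the dense examples of Ref. [7], with correlation $c>0$, one can store their majority vote with ties broken at random. This vote has independent fair entries and differs from $\psi_\mu$ by at most $e^{-sc^2/2}+o(1)$. Whether a local unsupervised rule can reach the same capacity remains open.

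## Appendix A: Proof of Theorem 1

### 1. Bound on the threshold

Fix a neuron $i$, and consider the coordinates $j\ne i$. The mean of the examples containing $i$ is $a\mathbf 1+f_i$. The mean of the concepts not containing $i$ is $\frac12\mathbf1+g_i$. With probability tending to 1, every neuron belongs to $(1+o(1))aM$ examples and
$$\|f_i\|_2\le(1+o(1))\sqrt{N/M},\qquad\|g_i\|_2\le\sqrt{N/p}.$$
Indeed, given the pattern entries at $i$, the coordinates of each vector are independent centered binomial averages. Their variances are at most $(1+o(1))/M$ and $(1+o(1))/(2p)$, respectively. Bernstein's inequality for their squares and a union bound over $i$ give the claim. This event does not involve $J$.

Condition (C2) and the Cauchy–Schwarz inequality imply
$$\sum_jJ_{ij}\le2\theta_++2\sigma_i\sqrt{N/p}.$$
Define $\bar h=\sum_{\mu\nu}\langle\xi_{\mu\nu},J\xi_{\mu\nu}\rangle/\sum_{\mu\nu}|\xi_{\mu\nu}|$. It is an average of $\sum_jJ_{ij}(a+f_{ij})$ over $i$, with weights $(1+o(1))/N$. Therefore
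$$\bar h\le(1+o(1))\Bigl[2a\theta_++(1+2a\sqrt s)\,\bar\sigma\sqrt{N/M}\Bigr].$$
Condition (E) gives $\theta_+\le\bar h$. Since $2a\sqrt s\le0.1$ and $2a\le0.005$,
$$\theta_+\le\bar h\le1.11\,\bar\sigma\sqrt{N/M}.\tag{A1}$$

### 2. Energy balance

Let $y_\mu$ be the state reached from $\psi_\mu$. Flips lower the energy, and threshold changes raise it by at most $\theta_+-\theta_-$ in total. By (C1), the mean initial energy is at most $(\frac14+o(1))\theta_--\kappa\bar\sigma/4$. Hence
$$\frac1p\sum_\mu H_{\theta_+}(y_\mu)\le(1+R)\theta_+-\frac{\kappa\bar\sigma}4.\tag{A2}$$

For part 1, call $\langle\xi,J\xi\rangle-\theta_+|\xi|$ the excess of an example $\xi$. Excesses are nonnegative by (E), and they sum to $(1+o(1))aM(\bar h-\theta_+)$. The energy of an example is at least minus half its excess. The $y_\mu$ are distinct examples and $sa\le1$, so the left side of (A2) is at least $-(\bar h-\theta_+)$. Thus $\kappa\bar\sigma\le4(1+R)\bar h$, and (A1) gives (2).

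For part 2, $|y_\mu|\le2a$ and $\theta_+\ge0$ imply $H_{\theta_+}(y_\mu)\ge-a\lambda_{\max}(J)$. Equations (A1) and (A2) then give (3). ∎

## Appendix B: Crosstalk

### 1. Constants and pattern families

We choose constants in the order
$$1\gg\delta_0\gg\omega\gg\delta\gg\eta\gg\epsilon\gg\alpha\gg a,$$
each sufficiently small given its predecessors. The letter $C$ and the notation $O(\cdot)$ involve only absolute constants. From now on, $o(1)$ tends to zero as $N\to\infty$ and then $G\to\infty$, uniformly over concepts and states.

For $\lambda\ge1$, Eq. (4) gives
$$\lambda^{1/4}\le\frac{u(\lambda t)}{u(t)}\le\lambda^{3/4},\qquad \lambda^{1/4}\le\frac{\phi(\lambda t)}{\phi(t)}\le\lambda^{1/2},\tag{B1}$$
where the second pair requires $\lambda t\le1/e$. Consequently $1\le\phi\le u$ on $[a,\epsilon]$, and $u(\epsilon)=\Lambda\phi(\epsilon)$. For $j\ge2$ define
$$b_j=\min(r_j,\epsilon),\qquad u_j=u(b_j),\qquad t_j=\delta\,b_j\phi(b_j)/u_j.\tag{B2}$$
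The number $t_j$ will be the tolerated error. It satisfies $\delta a/2\le t_j\le\delta b_j$, and consecutive values differ by a factor of at most $C$.

The sets belonging to any two concepts divide the neurons into a number of types that does not depend on $N$. By Hoeffding's inequality, all type frequencies are within $o(1)$ of their expectations, simultaneously for all pairs of concepts. We work on this event throughout.

Split $J^0$ into *families*. A family is the off-diagonal part $W$ of $(w/N)\sum_l\tilde P_l\tilde Q_l^{\mathsf T}$, where $P_l$ and $Q_l$ have densities $\rho$ and $\rho'$.

* The examples form one family, and the two orientations of the links form two more. For these set $\Gamma=\sqrt s$.
* Each index $j$ with $\rho_j\le\epsilon$ gives a window family. The windows of density $2\epsilon$ form two further families, according to the parity of $j$. For window families set $\Gamma=u(\rho)$, and note that $w\le Cu(\rho)/\rho$.

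In the last two families, the windows of one concept are disjoint. In every family, $|Q_l\cap Q_{l'}|\le2\rho'^2$ for $l\ne l'$. By (B1), summation over families gives
$$\sum\Gamma\sqrt{\mathcal E(t)}\le C\bigl(\sqrt\alpha+\sqrt{\mathcal E(\epsilon)}\bigr)\phi(t)\le\eta\,\phi(t).\tag{B3}$$

We use the Bai–Yin theorem [19]. For an $m\times N$ matrix with i.i.d. bounded centered entries of variance $v$, with $m/N$ tending to a positive limit, the extreme singular values are $\sqrt v\,|\sqrt m\pm\sqrt N|+o(\sqrt N)$ with probability tending to 1. It yields
$$\sum_l\langle\tilde Q_l,y\rangle^2\le V\langle y,y\rangle\quad\text{for all }y,\tag{B4}$$
with $V=Cs\rho'$ for the examples and $V=C\rho'$ otherwise.

The two families of density $2\epsilon$ need a separate justification of (B4). Their vectors $(\tilde Q_l(i))_l$ are independent over $i$ and have dimension $m\le\alpha N/\epsilon$. A projection onto a unit vector has variance at most $2\epsilon$. It is sub-Gaussian with an absolute constant, by Hoeffding's lemma applied concept by concept. Its empirical second moment therefore exceeds $3\epsilon$ with probability at most $e^{-\epsilon^2N/C}$. A $\frac12$-net of $5^m$ unit vectors proves (B4).

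In all cases $w\sqrt{V\rho}\le C\Gamma$. Removing the diagonal at most doubles an operator norm. Hence each window family has norm at most $Cu(\rho)$, and $\|J^0\|$ is bounded independently of $N$.

### 2. A uniform estimate

For sets $Y,Z$ write $S_l=\langle\tilde P_l,Y\rangle$ and $T_l=\langle\tilde Q_l,Z\rangle$.

**Lemma 1.** *Fix finitely many pairs $(t,q)$ with $0<t\le1$ and $q>0$. With probability tending to 1, the following holds for each pair and each family, with or without the terms of any one concept. If $x,y\in[-1,1]^N$ have supports of size at most $t$, then*
$$|\langle x,Wy\rangle|\le C\Gamma t\sqrt{\mathcal E(t)}+Cw\bigl[q\,\mathcal E(t)+L\bigr],\tag{B5}$$
*where $L$ is the maximum of $\sum_{l:|T_l|>q}|S_lT_l|$ over $Y\subset\operatorname{supp}x$ and $Z\subset\operatorname{supp}y$.*

*Proof.* Since $W$ has zero diagonal, $\langle x,Wy\rangle=4\,\mathbb E\langle x1_\Omega,W(y1_{\Omega^c})\rangle$ for a uniformly random set $\Omega$. Split each vector into positive and negative parts, and write each part as an average of indicators. It then suffices to bound $\langle Y,WZ\rangle=w\sum_lS_lT_l$ for disjoint $Y$ and $Z$.

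Condition on all pattern entries in $Z$, which determines the $T_l$. By (B4), we need only consider outcomes with $\sum T_l^2\le Vt$. The sum over $|T_l|\le q$ is then a sum of independent centered variables bounded by $2q/N$, with total variance at most $\rho Vt^2/N$. Here the disjoint windows of one concept at one neuron are grouped into a single variable.

Bernstein's inequality bounds the absolute value of this sum by $C[t\sqrt{\rho V\mathcal E(t)}+q\mathcal E(t)]$, except with probability $2e^{-3N\mathcal E(t)}$. There are at most $e^{2N\mathcal E(t)}$ pairs $(Y,Z)$ and $p+1$ choices of deleted concept, so a union bound finishes the proof. ∎

A frequent choice will be $q_0=\min(t,4\rho'\sqrt t)$. It satisfies
$$q_0\mathcal E(t)\le Ct\rho'(t/\rho')^{7/8}\,t^{1/16}\ln(e/t),\qquad \sum_{l:|T_l|>q_0}|T_l|\le2|Z|.\tag{B6}$$
The first bound follows from $q_0\le t^{7/8}(4\rho'\sqrt t)^{1/8}$.

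For the second, the sum is empty unless $q_0=4\rho'\sqrt t<|Z|$. In that case each of its terms satisfies $q_0<T_l\le|Z\cap Q_l|$. By inclusion–exclusion, any $m$ terms sum to at most $|Z|+m^2\rho'^2$. This is less than $2|Z|$ for all $m\le\lceil2|Z|/q_0\rceil$. The number of terms must therefore be smaller than $\lceil2|Z|/q_0\rceil$, and the bound follows.

### 3. Estimates used in retrieval

Fix a concept, and let $F=U\cup X_3$. Let $W^{\rm o}$ be $J^0$ with all terms of this concept deleted. Let $W'$ be $J^0$ with only its link and window terms deleted. Vectors below have entries in $[-1,1]$.

**Lemma 2.** *With probability tending to 1, the following hold for every concept.*

*(a) Let $W$ be $W^{\rm o}$ or $W'$, and let $t=2b_j$ or $20a$. Suppose $|Y|\le t$ and $|Y\cap P|\le2\rho t$ for every pattern $P$ occurring in $W$, where $\rho$ is its density. If $\operatorname{supp}x\subset Y$ and $|\operatorname{supp}y|\le t$, then $|\langle x,Wy\rangle|\le C\eta\,t\phi(t)$.*

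*(b) If $|\operatorname{supp}v|\le3t_j$, then $|\langle v,J^0v\rangle|\le C\delta^{1/4}u_jt_j$.*

*(c) If $x,y$ are sets of size at most $20a$, then $|\langle x,W^{\rm o}y\rangle|\le C\eta a+C|x||y|/a$. The last term can be dropped if $x\subset\xi_\nu\cup X_3$ for some $\nu$, or if $x,y\subset F$.*

*(d) For all $j$ and $v$, $|\langle X_j,W'v\rangle|\le\eta\,\epsilon\phi(\epsilon)$.*

*Proof.* (a) We have $|S_l|\le2\rho t$, so (B4) gives $L\le2\rho Vt^2/q$. With $q=t\sqrt{\rho V/\mathcal E(t)}$, each family contributes at most $C\Gamma t\sqrt{\mathcal E(t)}$. Now apply (B3).

(b) Put $t=3t_j$. The first terms of (B5) sum to at most $Ct\phi(t)$.

A window family with $\rho<t$ contributes at most $Ctu(\rho)$, by its norm. For one with $\rho\ge t$, take $q=q_0$. By (B6), the remaining terms of (B5) are at most $Ctu(\rho)(t/\rho)^{7/8}$. By (B1), both series sum to at most $Ctu(t)$, and $\phi(t)+u(t)\le C\delta^{1/4}u_j$.

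The two link orientations have the same quadratic form. For examples and links we may therefore assume $a\le\rho'\le12a$. There are two cases.

* Suppose $u_j=\Lambda(b_j/a)^{3/4}$. Then $t/a\le3\delta u_j$ by (B1) and (B2). With $q=q_0$, the remaining terms are at most $Ct[(t/a)^{7/8}+t/a]\le C\delta^{7/8}u_jt$.
* Otherwise $u_j\ge(a/\epsilon)^{1/4}\phi(\epsilon)\ge\delta^{-1}\ln(e/t)$, because $t\ge\delta a$ and $a$ is small. With $q=2\rho'$ we have $L=0$, and the remaining term is at most $Ct\ln(e/t)\le C\delta u_jt$.

(c) Take $t=20a$ and $q=q_0$. The first terms of (B5) sum to $O(\eta a)$. By (B1) and (B6), the terms $wq_0\mathcal E(t)$ sum to at most $Ca^{17/16}\ln(e/a)\le\eta a$. Finally, $L\le2|x||y|$, and the family weights sum to at most $C/a$. This proves the general bound. The case $x\subset\xi_\nu\cup X_3$ follows from (a).

Now suppose $x,y\subset F$. A pattern of density $\rho$ from another concept meets $F$ in a set of size at most $3\rho sa$. For examples and links, again oriented so that $\rho'\le12a$, take $q=3\rho'sa$. Then $L=0$ and $wq\mathcal E(t)\le C\alpha a$.

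For windows, keep $q_0$. Using $|S_l|\le\min(t,3\rho sa)\le Ca^{7/8}(\rho sa)^{1/8}$ and $w\le Ca^{-3/4}\rho^{-1/4}$, we obtain
$$wL\le Ca\,(a/\rho)^{1/8}(sa)^{1/8}.$$
These terms sum to at most $C\alpha^{1/8}a\le\eta a$.

(d) For examples and links, the proof of (a) with $t=1$ gives the bound $C\sqrt s\le C\sqrt{\alpha/\mathcal E(\epsilon)}\,\phi(\epsilon)$.

The windows in $W'$ are independent of $X_j$. For each window family, the quantities $\sum_l\langle\tilde P_l,X_j\rangle^2$ and $N^{-1}\sum_l\tilde P_l(i)^2$ have means at most $\alpha\rho/\epsilon$. Given $X_j$, both are sums of independent subexponential contributions from the other concepts. Bernstein's inequality bounds them by $2\alpha\rho/\epsilon$, with exponentially small failure probability.

The first bound, together with (B4) and Cauchy–Schwarz, controls the full bilinear form. The second controls its diagonal. The family thus contributes at most $Cu(\rho)\sqrt{\alpha/\epsilon}$. Summing over families and using $\alpha\ll\epsilon$ proves (d). ∎

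The rest of the analysis is deterministic on these events.

## Appendix C: Motion along the ladder

### 1. Activity control

Write $\theta=-Gn$ with $a\le n\le1/2$, and let $\Phi(x)=\frac12\langle x,J^0x\rangle$. Up to a constant and an error $O(G/N)$,
$$H_\theta(x)=-\Phi(x)+\tfrac G2(|x|-n)^2.\tag{C1}$$

**Lemma 3.** *Consider any relaxation in a slow ramp begun at a cue, and let $x_0$ be its initial state. Every state $x$ that it visits satisfies $|x|=n+o(1)$ and $\Phi(x)\ge\Phi(x_0)-o(1)$. Its final state satisfies*
$$\langle y-x,J^0x\rangle\le o(1)\quad\text{for all states $y$ with }|y|=|x|+o(1).\tag{C2}$$

*Proof.* Let $\tau=G(|x|-n)$ and $\tau_0=1+\|J^0\|\sqrt{2/a}$. Suppose that $|\tau|\le\tau_0+1$ initially, as holds for a cue. The quadratic term of (C1) then starts at $o(1)$. Since the energy decreases and $|\Phi|\le\|J^0\|$, the first two claims follow.

At a fixed point, $(J^0x)_i\ge\tau-G/N$ on $x$, and $(J^0x)_i\le\tau$ off $x$. Both sets have size at least $a/2$, so $|\tau|\le\tau_0$. The same inequalities give (C2). The next threshold step changes $\tau$ by at most 1, which completes the induction. ∎

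### 2. Inputs on a rung

For $j\ge2$ with $r_j\le1/2$, *rung $j$* is the pair $(X^-,X^+)=(X_{j-1},X_j)$. Its activity interval is $[r_{j-1},r_j]$, and its parameters are $(b,u,t)=(b_j,u_j,t_j)$. For $\nu\ge2$ we also count $(\xi_\nu,\xi_\nu)$ as a rung, with activity $a$ and the parameters of rung 2. A state $z$ is *ideal* if $X^-\subset z\subset X^+$.

**Lemma 4.** *For each ideal state $z$, there are a vector $f$ and a number $f^*$, bounded independently of $N$ and $G$, such that*
$$|\langle v,J^0z-f\rangle|\le C\eta\,b\phi(b)\quad\text{for }v\in[-1,1]^N,\ |\operatorname{supp}v|\le2b.\tag{C3}$$
*The difference $f-f^*$ vanishes on $X^+\setminus X^-$. It lies in $[\omega u/C,\,Cu]$ on $X^-$ and in $[-Cu,\,-\omega u/C]$ outside $X^+$.*

*Proof.* For $z=\xi_\nu$, Lemma 2(a) controls $W^{\rm o}z$. Up to a constant and $o(1)$, the input from the example's own concept is
$$(1-a)\xi_\nu+(1-2\omega)(1-\rho_U)X_2,$$
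where $\rho_U$ is the density of $U$. The value $1-\omega$ separates $\xi_\nu$ from its complement as required.

Now take rung $j$, put $n=|z|$, and suppress $o(1)$ errors. For $j\le j_*$, Lemma 2(a) with $Y=X_j$ controls $W'z$. For $j>j_*$, apply Lemma 2(d) to $X_{j-1}$ and Lemma 2(a) to $z\cap B_j$. It remains to examine the concept's own windows and link.

*Windows with $l<j_*$.* Up to a constant, their input is
$$\sum_{l<j_*}w_l\,[\min(n,r_l)-r_ln]\,X_l.$$
Each bracket is at least $\frac12\min(n,r_l)$, so this input is nonincreasing in rank. At the boundary $r_l$, for $l\in\{j-1,j\}$ with $l<j_*$, it drops by at least $\omega u/C$. By (B1), its total range is at most $Cu$.

*Windows with $l\ge j_*$.* Each neuron lies in two of them, and $w_l\rho_l$ does not depend on $l$. Centering therefore contributes a constant. Divide the ranks into cells of length $\epsilon$, and let $z_m$ be the size of the part of $z$ in cell $m$. Up to a constant, the input on cell $m$ is
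$$\frac{u(\epsilon)}{3\epsilon}(z_{m-1}+2z_m+z_{m+1}),$$
where $z_0=z_1$ and $z_m=0$ beyond the last cell. This input is also nonincreasing in rank, with range at most $Cu$. Its drop after cell $m$ is $u(\epsilon)/(3\epsilon)$ times $z_{m-1}+z_m-z_{m+1}-z_{m+2}$. That factor is at least $\epsilon$ whenever the cell boundary is a boundary of $B_j$.

The total window input is thus constant on $B_j$ and has the required gaps on both sides.

*The link.* Its input is
$$\lambda\tilde U+\frac{1-2\omega}a\langle\tilde U,z\rangle\tilde X_2,\qquad 0\le\lambda\le(1-2\omega)\frac{\min(n,r_2)}a\le12.$$
Since $U$ is independent of the ranks, $|\langle\tilde U,z\rangle|\le2sab$. The second term therefore contributes at most $Csab\le\eta b$ to (C3).

If $r_j\ge\sqrt a$, add $\lambda(U\setminus B_j)$ to the window input and include the constants to obtain $f$. In this case $u\to\infty$ as $a\to0$, so $\lambda$ is less than half of the gaps. The omitted part costs at most $Csab$.

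If $r_j<\sqrt a$, choose $D$ depending only on $\omega$ with $2^{-D/4}\le\omega/4$. Add $\lambda$ on $U\setminus(X_{j+D}\setminus X_{j-1})$ instead. The omitted part costs at most $C2^Dsab\le\eta b$. The addition only widens the gap on $X_{j-1}$. Outside $X_{j+D}$, the window input lies below its value on $B_j$ by at least
$$(k_j-k_{j+D+1})\,n\,(1-r_{j+D})\ge(1-\omega/2)k_jn .$$
On the other hand, $\lambda\le(1-\omega)k_jn$. This is immediate for $j=2$. For $j\ge3$ it follows from $k_jr_{j-1}\ge k_3r_2=(1-\omega)r_2/a$. A gap of $\omega k_jn/2\ge\omega u/C$ remains. ∎

### 3. Energy barrier

On a given rung, define the error $d(x)=|X^-\setminus x|+|x\setminus X^+|$.

**Lemma 5.** *In the setting of Lemma 3, suppose $n$ is within $o(1)$ of the rung's activity interval. A relaxation that starts with $d\le\delta^{1/8}t$ ends with $d\le C\omega^{-1}\delta^{1/4}t$.*

*Proof.* Let $x$ be a visited state with $d=d(x)\le t+1/N$. Correct its errors, and then restore its activity to within $o(1)$ by changing neurons in $X^+\setminus X^-$. This gives an ideal state $z$ for which $v=z-x$ has $|v|\le2d+o(1)\le3t$. We have
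$$\Phi(z)-\Phi(x)=\langle v,J^0z\rangle-\tfrac12\langle v,J^0v\rangle,\qquad\langle v,J^0x\rangle=\langle v,J^0z\rangle-\langle v,J^0v\rangle .$$
Apply Lemma 4 and Lemma 2(b), noting that $\eta b\phi(b)=(\eta/\delta)ut$. Both left sides lie in the interval
$$\bigl[\,\omega ud/C-C\delta^{1/4}ut,\ \ Cud+C\delta^{1/4}ut\,\bigr].\tag{C4}$$

If $z$ and $z'$ are ideal states of activity $n+o(1)$, Lemma 4 also gives
$$|\Phi(z)-\Phi(z')|=\tfrac12|\langle z-z',J^0(z+z')\rangle|\le\delta ut.$$
At the first time that $d\ge t$, the value of $\Phi$ would therefore be below its initial value by at least $(\omega/C-C\delta^{1/8})ut$. This contradicts Lemma 3, so $d<t$ throughout. At the final state, (C2) and (C4) give the stated bound. ∎

## Appendix D: From examples to concepts

### 1. Joining the ladder

**Lemma 6.** *Let a slow falling ramp begin at a fixed point within $\delta a$ of $\xi_\nu$, where $\nu\ge2$. Its fixed points at $n=r_2+o(1)$ lie within $C\eta a/\omega$ of $X_2$.*

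*Proof.* Measure sizes in units of $a$, writing $[y]=|y|/a$ and $\bar n=n/a\in[1,12]$. Let $U'=U\setminus X_3$. For a state $x$, define
$$\beta_2=[x\cap X_2],\quad\beta_3=[x\cap B_3],\quad m=[x\cap U'],\quad e=[x\setminus F],$$
and set $\beta=\beta_2+\beta_3$. Let $g_\nu=[x\cap\xi_\nu\cap U']$ and $g=\max_{\nu\ge2}g_\nu$. We follow the quantity
$$d=e+m-g=\min_{\nu\ge2}\,[x\setminus(\xi_\nu\cup X_3)].$$

*Step 1: the concept's own couplings.* For sets $x,y$ of size at most $20a$, we evaluate $\langle y,K_\mu x\rangle/a$ up to $O(\eta)$. Dropping the centering costs $O(sa+\sqrt{a/\epsilon})$.

The uncentered windows couple two neurons with strength $k_j/N$, where $j\le j_*$ is the first index for which $X_j$ contains both. If there is no such index, the strength is at most $Cu(\epsilon)/(\epsilon N)\le\eta/(aN)$.

Choose $j_1\ge3$, depending only on $\eta$, with $ak_{j_1}\le\eta$. Then $\sum_{\nu\ge2}[\xi_\nu\cap X_{j_1}]\le\eta$. We may therefore ignore the window couplings on $U'$, as well as the example and link couplings arising from $U\cap X_3$. In units of $1/(aN)$, the remaining couplings are as follows.

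| Pair of sets | Coupling |
|---|---|
| $X_2$ and $X_2$ | between $1$ and $1+\omega$ |
| $B_3$ and $X_3$ | $1-\omega$ |
| $U'$ and $X_2$ | $1-2\omega$ |
| $F^c$ and $X_3\cup F^c$ | between $0$ and $ak_4\le0.85$ |
| $U'$ and $B_3\cup F^c$ | $0$ |

Pairs within $U'$ contribute
$$\sum_{\nu\ge2}g_\nu[y\cap\xi_\nu\cap U']\le g\,[y\cap U']+\eta.\tag{D1}$$
To verify (D1), note that $\sum_{\nu\ge2}\xi_\nu(i)$ has bounded eighth moment over neurons. Hölder's inequality gives $\sum_\nu[y\cap\xi_\nu]\le Ca^{-1/8}$, and likewise $\sum_\nu g_\nu\le Ca^{-1/8}$. The terms with $g_\nu<a^{1/4}$ thus total at most $Ca^{1/8}$. At most $Ca^{-3/8}$ examples remain, and their pairwise intersections have total size at most $Ca^{1/4}$ in our units. Inclusion–exclusion now gives (D1).

*Step 2: the barrier.* Suppose $[x]=\bar n+o(1)$ and $d\le2\delta_0$. Split $x$ into its part in the best $\xi_\nu\cup X_3$, the rest of $x\cap F$, and $x\setminus F$. Lemma 2(c) bounds $|\langle x,W^{\rm o}x\rangle|/a$ by $Ced+O(\eta)$. Together with Step 1,
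$$2\Phi(x)/a\le gm+2m\beta+\beta^2+0.85(2\beta e+e^2)+Ced+O(\omega).$$
Since $\bar n=\beta+m+e+o(1)$ and $\delta_0$ is small,
$$\bar n^2-2\Phi(x)/a\ge m(m-g)+0.1e-O(\omega)\ge d^2/2-O(\omega).\tag{D2}$$

*Step 3: fixed points.* Let $x$ be a fixed point with $d\le\delta_0$ and $n\le r_2+o(1)$. Put
$$h=\beta_2+(1-\omega)\beta_3+(1-2\omega)m.$$
By Step 1 and Lemma 2(c), every $y\subset X_2$ satisfies
$$\langle y,J^0x\rangle/a\ge h\,[y]-O(\eta).\tag{D3}$$
Any $y\subset x\setminus X_2$ can be exchanged for a subset of $X_2\setminus x$ of the same size, up to $o(1)$. By (C2), inequality (D3) holds for these $y$ as well.

Taking $y=x\setminus F$ gives $e\,[h-0.85(\beta+e)-Cd]\le O(\eta)$. The bracket exceeds $0.1$, so $e=O(\eta)$. Taking $y=x\cap U'$ and $y=x\cap B_3$ then gives
$$m\,\bigl[(m-g)+(1-\omega)\beta_3+2\omega(\beta_2-m)\bigr]\le O(\eta),\qquad\omega\beta_2\beta_3\le O(\eta).\tag{D4}$$
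Finally, adding (D3) for $x\cap X_2$ and $x\setminus X_2$ yields
$$2\Phi(x)/a\ge\bar n^2-O(\omega).\tag{D5}$$

*Step 4: the ramp.* The initial fixed point has $d\le\delta$, so it satisfies (D5). By Lemma 3, the same bound holds up to $o(1)$ throughout the next relaxation. Since $\omega\ll\delta_0^2$, inequality (D2) prevents $d$ from reaching $\delta_0$. Step 3 then applies afresh to the next fixed point. By induction, every fixed point up to $n=r_2+o(1)$ satisfies (D4), (D5), and $d=O(\sqrt\omega)$.

At $n=r_2+o(1)$ we have, up to $o(1)$, that $\bar n\ge6$, $\beta_3\le\bar n/3$, and $m\le g+d\le1.1$. Hence $\beta_2\ge2.5$. Equation (D4) now gives $m,\beta_3=O(\eta/\omega)$, which proves the lemma. ∎

### 2. Proof of Theorem 2

Set $\Delta_{\rm s}=\delta^{9/8}/2$ and $\Delta_{\rm d}=\delta^{9/8}\epsilon/4$, with $\delta$ small enough that both are below $\Delta$. Each cue then has error at most $\delta^{1/8}t$ on its rung. This is rung 2 for $\xi_1$, the rung $(\xi_\nu,\xi_\nu)$ for $\nu\ge2$, and the top rung for $\psi$.

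The final error in Lemma 5 is smaller than the allowed initial error. The lemma therefore applies to successive threshold steps within a rung. At either end of the activity interval, the fixed point lies within
$$2d+o(1)\le C\omega^{-1}\delta^{1/4}t\tag{D6}$$
of $X^-$ or $X^+$. This is below the allowed initial error on the adjacent rung, because $\delta^{1/8}\ll\omega$ and adjacent tolerances are comparable. A slow ramp brings $n$ within $1/G$ of every $r_j\le1/2$. The state thus follows the whole ladder in either direction.

At an example, (D6) is less than $\Delta_{\rm s}a/2$. At the top of the ladder, (D6) plus the remaining distance $a+o(1)$ to $\psi$ is less than $\Delta_{\rm d}/2$. This proves parts 1 and 3, and part 2 for $\nu=1$. For $\nu\ge2$, part 1 and Lemma 6 bring the state within $C\eta a/\omega\le\delta^{1/8}t_3$ of $X_2$. It follows the ladder from rung 3 onward, which completes part 2.

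For part 4, the window families have total norm at most $Cu(\epsilon)$, and the links have norm at most $C\sqrt s$. The example family also has norm at most $C\sqrt s$. This follows from both edges in the Bai–Yin theorem, since the diagonal removed from it is $(1-a)M/N+o(1)$. As $\sqrt s\le u(\epsilon)$, we obtain $\bar\sigma\le\|J^0\|+o(1)\le Cu(\epsilon)$.

Let $X$ be the ladder set of density $1/2$. Its own windows contribute at least $u(\epsilon)/7$ to $\langle X,J^0X\rangle$, since $1/(2\epsilon)-1$ of them each contribute $\epsilon u(\epsilon)/3+o(1)$. Its link contributes $o(1)$, and Lemma 2(d) bounds the rest. Replacing $X$ by $\psi$ costs at most $C\sqrt a\,u(\epsilon)$. Hence
$$\langle\psi,J\psi\rangle-\theta_-|\psi|=\langle\psi,J^0\psi\rangle+o(1)\ge u(\epsilon)/8,$$
which gives (C1) with an absolute $\kappa$. ∎
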